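# The Message Threshold for Counting Subgraphs under One-Round Shuffle Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffle differential privacy (DP) lets the nodes of a graph report to an untrusted analyst through anonymous messages. The known protocols for subgraph counting send many such messages per node, and we ask whether they must. We study the worst-case mean squared error of one-round edge-private protocols with public randomness, constant $\varepsilon$, and inverse-polynomial $\delta\le 1/n$.

For every fixed connected $k$-node pattern other than a star, we show that on general $n$-node graphs the shuffler starts to help at $\Theta(n/\log n)$ messages per node. With at most $cn/\log n$ messages, of any length, the optimal error is $\Theta(n^{2k-2})$, which randomized response attains without a shuffler. With $Cn/\log n$ messages, a new protocol attains $o(n^{2k-2})$.

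For graphs of maximum degree $d$, we show that the 3-hop path statistic of Fang and Yi has optimal error $\tilde\Theta(\min\{n^2d^4,\,nd^6/m\})$ with $m$ messages per node, whenever $C\log^3 n\le m\le cd/\log n$. Finally, on sufficiently sparse graphs, counting $2\ell$-cycles with central accuracy takes $\Omega(d^\ell/\log d)$ messages per node. The lower bounds assume neither unbiasedness nor robustness to collusion.

**CCS Concepts:** Security and privacy; Theory of computation → Communication complexity.

**Keywords:** Differential privacy; Shuffle model; Subgraph counting; Lower bounds

## 1 Introduction

Counts of triangles, paths and cycles are basic descriptors of a network, and they are computed from relationships that people may wish to keep private. When no curator is trusted, each node must randomize its own adjacency list. Under local DP, the analyst sees who sent each report. Under shuffle DP, the analyst sees only the pooled messages.

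Fang and Yi [12] asked whether this anonymity improves the accuracy of subgraph counting. They gave shuffle protocols that improve on the local protocols known at the time, and used sampling to trade variance against communication. On $n$-node graphs of maximum degree $d$, each node sends $\tilde O(n+d^{1.5})$ bits for triangles and 4-cycles, and $\tilde O(d^{1.5})$ bits for 3-hop paths.

If cost is ignored, their question now has a general answer: Bitansky et al. [5] showed that one round of shuffling can emulate any central mechanism. This does not say how much anonymous communication an improvement requires. A few messages per user give central accuracy for summation [13], so one might hope that a few messages, perhaps long ones, also help with triangles. We show that on general graphs they do not, and we find the number of messages at which this changes, up to a constant factor.

### 1.1 Our Results

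Let $H$ be a fixed connected pattern with $k$ nodes. Let $m$ bound the expected number of anonymous messages that each node sends. Messages may be arbitrarily long, and messages sent under the node's own name are free. Thus $m=0$ is the local model.

Table 1 lists our bounds on the optimal mean squared error (MSE). All of them concern one-round edge-DP protocols with public randomness, constant $\varepsilon$, and $n^{-O(1)}\le\delta\le1/n$. The statistic $C_\sqcup$ is the 3-hop path count of [12], which also counts the paths that close into triangles.

**Table 1: Optimal MSE with $m$ anonymous messages per node. Here $c$ is a small constant and $C$ a large one.**

| Count | Degree bound | Messages | MSE | Theorem |
|---|---|---|---|---|
| Non-star $H$ | none | $m\le cn/\log n$ | $\Theta(n^{2k-2})$ | 4.3 |
| Non-star $H$ | none | $Cn/\log n\le m\le n^{4/3}/\log n$ | $O\big(n^{2k-1}/(m\log^2n)\big)$ | 4.3 |
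| Non-star $H$ | $d\ge k$ | $m\le cd/\log n$ | $\Omega(nd^{2k-3})$ | 4.1 |
| $C_\sqcup$ | $d\ge16$ | $m=0$ | $\Theta(n^2d^4)$ | 4.6 |
| $C_\sqcup$ | $d\ge16$ | $C\log^3n\le m\le cd/\log n$ | $\tilde\Theta(\min\{n^2d^4,nd^6/m\})$ | 4.6 |
| $C_\sqcup$ | $d\ge16$ | $m\ge C(d\log n+\log^3n)$ | $\tilde O(nd^4)$ | 4.6 |
| $2\ell$-cycle | $4\le d\le n^{1/(2\ell-1)}$ | $m\le cd^\ell/\log d$ | $\Omega(n/d^{\ell-2})$ | 4.7 |

The first two rows are the main result. On general graphs, no protocol with $cn/\log n$ messages beats randomized response by more than a constant factor. This covers every protocol that amplifies privacy by shuffling one report per node. With $Cn/\log n$ messages, the gain is unbounded. Stars must be excluded: their count is a sum of locally computable values, so secure summation [16] gives central accuracy with $O(\log n)$ messages.

For 3-hop paths, we determine the trade-off between messages and error, up to logarithmic factors, from polylogarithmic $m$ to $cd/\log n$. At $m=\tilde O(d)$, the error then drops by a further factor of about $d$. In comparison, [12] obtains $\tilde O(nd^{4.5})$ with $\tilde O(d^{1.5})$ messages. The fourth and sixth rows also separate local from shuffle DP by a factor $\tilde\Omega(n)$ for every $d\ge16$.

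The last row shows that the required number of messages can far exceed the $O(d\log n)$ bits of a node's input. For example, when $4\le d=o(n^{1/4})$, central accuracy for 4-cycles needs $\Omega(d^2/\log d)$ messages per node.

*Limitations.* We locate the threshold up to a constant only when there is no degree bound, and we do not determine the optimal error above it. For cycles in sparse graphs, including triangles, we give no matching upper bounds. Our protocols establish asymptotic tightness. We have not implemented them, and we do not analyze collusion between nodes and the analyst.

### 1.2 Related Work

The previous one-round shuffle protocols for subgraph counting are those of Imola et al. [15] and Fang and Yi [12]. We know of no published lower bound for this problem under shuffle DP beyond those inherited from the central model.

Under one-round local DP, Eden et al. [11] proved an additive error bound of $\Omega(n^2)$ for triangles. Suppakitpaisarn et al. [19] obtained MSE $O(n^{2k-2})$ for all patterns and showed that it is optimal for cliques. Chen and Peng [7] reach $O(n^{2k-3})$ with two local rounds, and determine the interactive error for bounded degree up to logarithmic factors. Their lower bound together with [5] already separates the two models when the number of messages is unrestricted.

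Lower bounds for multi-message shuffling usually either assume robustness to dropouts [2, 8] or limit the number of messages [1, 4, 6]. The latter works exploit the fact that there are few ways to choose one user's messages from the pool, and Lemma 3.2 is an entropy version of that observation. They treat problems in which each input belongs to one user. In a graph, each edge belongs to two users, and a protocol need not work when their lists disagree.

We borrow several further ideas. Our lower bounds are reconstruction attacks [9], and Lemma 3.5 extends the mix-and-match reduction of [11]. Lemma 3.3 is close in spirit to the guessing bounds used in privacy auditing [18]. The cycle bound follows Nechiporuk's subfunction method [17], which was applied to randomized encodings in [3]. Our main protocol cancels the linear part of the randomized response error, as [7] does with a second round. We replace that round by classifying nodes through their adjacency to a random sample, as in property testing [14].

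## 2 Preliminaries

Let $\mathcal G_{n,d}$ be the set of undirected graphs on $[n]$ with maximum degree at most $d$, where $d\le n-1$. Node $i$ holds its adjacency vector $x_i\in\{0,1\}^n$ and has degree $d_i$. Two graphs are neighbors if they differ in one edge.

**Definition 2.1 (Differential Privacy [10]).** Two distributions $P,P'$ are $(\varepsilon,\delta)$-close if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A mechanism is $(\varepsilon,\delta)$-DP if its outputs on any two neighbors are $(\varepsilon,\delta)$-close.

**Lemma 2.2 (Composition and Group Privacy [10]).** Under adaptive composition, the parameters $\varepsilon$ and $\delta$ add up. The outputs of an $(\varepsilon,\delta)$-DP mechanism on inputs at distance $j$ are $(j\varepsilon,je^{j\varepsilon}\delta)$-close.

### 2.1 Local DP and Shuffle DP in Graphs

A protocol has a public random string $\rho$, one local randomizer for each node, and an analyzer. From $x_i$, $\rho$ and private coins, node $i$ produces one *named* message and a finite multiset of *anonymous* messages. All messages are finite strings.

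The *transcript* $\tau$ consists of $\rho$, the named messages with their senders, and the multiset union of the anonymous messages. The analyzer computes an estimate from $\tau$.

**Definition 2.3 ($m$-Message Protocol).** A protocol is an $m$-message protocol on $\mathcal G_{n,d}$ if:

1. for every fixed $\rho$, the transcript is $(\varepsilon,\delta)$-DP on $\mathcal G_{n,d}$; and
2. on every graph in $\mathcal G_{n,d}$, each node sends at most $m$ anonymous messages in expectation.

A named message can be sent through the shuffler with the sender's identity attached. Our protocols therefore run in the usual shuffle model with one extra message per node.

### 2.2 Subgraph Counts

Let $C_H(G)$ be the number of subgraphs of $G$ isomorphic to $H$, not necessarily induced. It is the value of the multilinear polynomial
$$P_H(x)=\frac1{|\mathrm{Aut}(H)|}\sum_{\phi:V(H)\hookrightarrow[n]}\ \prod_{ww'\in E(H)}x_{\phi(w)\phi(w')},$$
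which has one variable for each unordered pair of nodes. We write $\mathrm{Err}_H(n,d,m)$ for the infimum, over $m$-message protocols, of the worst-case MSE for $C_H$ on $\mathcal G_{n,d}$.

The 3-hop path statistic of [12] is
$$C_\sqcup(G)=\sum_{i,j\in[n]}x_{ij}(d_i-1)(d_j-1).$$
On triangle-free graphs, it is twice the number of paths with three edges. We define $\mathrm{Err}_\sqcup$ in the same way as $\mathrm{Err}_H$.

### 2.3 DP Mechanisms

Debiased randomized response [20] with a constant budget turns a bit $x_{ij}$ into a two-valued variable $\tilde x_{ij}=x_{ij}+\xi_{ij}$, where $\mathbb E\xi_{ij}=0$ and $|\xi_{ij}|=O(1)$. The following expansion is known [7, 19].

**Lemma 2.4.** If every unordered pair is randomized independently, then
$$P_H(\tilde x)=C_H(G)+\sum_{i<j}\xi_{ij}\,\partial_{ij}P_H(x)+Z,\qquad \mathbb EZ^2=O(n^{2k-3}).$$
Moreover, $\mathrm{Err}_H(n,d,0)=O(n^{2k-2})$.

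*Proof.* Expand $P_H(x+\xi)$ in the orthogonal monomials $\prod_{e\in F}\xi_e$. There are $O(n^j)$ sets $F$ that span $j\le k$ nodes, and each has coefficient $O(n^{k-j})$. Together they contribute variance $O(n^{2k-j})$. A single pair spans two nodes, and two or more pairs span at least three. □

We also use the discrete Laplace distribution $\mathrm{DLap}(\sigma)$, whose mass at $z\in\mathbb Z$ is proportional to $e^{-|z|/\sigma}$.

### 2.4 Notation

Throughout, $H$ and $\varepsilon>0$ are fixed, $n$ is sufficiently large, and $n^{-O(1)}\le\delta\le1/n$. The lower bounds also hold for smaller $\delta$, including $\delta=0$. Constants may depend on $H$, $\varepsilon$ and the exponent in the lower bound on $\delta$. A tilde hides powers of $\log n$. The entropy $\mathsf H$ is measured in nats.

## 3 Main Building Blocks

We first give the primitive used by our protocols. The other three blocks form the lower bound argument. A short hint undoes the shuffle, and a private transcript with a short hint leaves most edges uncertain. An accurate protocol, however, would turn the transcript and the hint into accurate answers to many queries about those edges.

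### 3.1 Sparse Histogram Estimation

**Lemma 3.1.** Suppose node $i$ derives from $x_i$ a set $T_i\subseteq[M]$ of *cells*, and $\sum_i|T_i\triangle T_i'|\le\Lambda$ for neighboring graphs, where $1\le\Lambda\le n$. For every constant $\varepsilon_0>0$, there is an $(\varepsilon_0,\delta)$-DP mechanism in which node $i$ sends
$$|T_i|+O(\lceil M/n\rceil\Lambda\log n)$$
anonymous messages. For each cell, the analyzer obtains the number of nodes that hold it, plus independent noise of mean zero and variance $O(\Lambda^2)$.

*Proof.* Each node sends the names of its cells. In addition, the $M$ cells are divided evenly among the nodes. The node in charge of a cell sends $\kappa+\zeta$ more copies of its name, where $\zeta$ is $\mathrm{DLap}(\Lambda/\varepsilon_0)$ conditioned on $|\zeta|\le\kappa$, and
$$\kappa=\lceil(\Lambda/\varepsilon_0)\ln(\Lambda e^{\varepsilon_0}/\delta)\rceil.$$
The pooled messages are equivalent to the vector of noisy counts, from which the analyzer subtracts $\kappa$.

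Changing one true count by one gives $(\varepsilon_0/\Lambda,\ e^{-\varepsilon_0\kappa/\Lambda})$-close outputs. Group privacy over $\Lambda$ such changes completes the proof. □

### 3.2 Identifying the Senders

Partition the nodes into groups $V_1,\dots,V_g$. Sort the anonymous messages, breaking ties by sender. The *hint* $\lambda$ lists, in this order, the group of each message's sender.

**Lemma 3.2.** For an $m$-message protocol run on any random graph in $\mathcal G_{n,d}$ that is independent of $\rho$,
$$\mathsf H(\lambda\mid\tau)\le m\sum_{j=1}^g|V_j|\ln\frac n{|V_j|}.$$
The right side is $mn\ln n$ when the groups are single nodes. It is at most $m|S|\ln(en/|S|)$ when the groups are a set $S$ and its complement.

*Proof.* The transcript determines the length of $\lambda$. On sequences of that length, let $Q$ be the product distribution that gives symbol $j$ probability $|V_j|/n$. Gibbs' inequality gives $\mathsf H(\lambda\mid\tau)\le\mathbb E\ln(1/Q(\lambda))$. Symbol $j$ occurs at most $m|V_j|$ times in expectation, which proves the bound. The last claim uses $(n-|S|)\ln\frac n{n-|S|}\le|S|$. □

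The bound does not depend on the lengths of the messages.

### 3.3 Guessing from a Transcript and a Hint

An *$(L,K)$-secret* consists of $L$ independent *slots* $X_1,\dots,X_L$, each uniform on $[K]$. We identify it with its indicator vector $X\in\{0,1\}^{LK}$, which has a single 1 in each slot.

**Lemma 3.3.** Let $X$ be an $(L,K)$-secret. Suppose that $\tau$ is $(\varepsilon',\delta')$-DP with respect to changing one slot. Let $\lambda$ be any discrete random variable with $\mathsf H(\lambda\mid\tau)\le s$. Then $\mu=\mathbb E[X\mid\tau,\lambda]$ satisfies
$$\mathbb E\|\mu\|^2\le s+\frac{4e^{\varepsilon'}L}K+2\delta'L.$$

*Proof.* Let $\nu_p(y)=\Pr[X_p=y\mid\tau,X_1,\dots,X_{p-1}]$. Call slot $p$ *bad* if $\nu_p(X_p)>2e^{\varepsilon'}/K$.

Fix the earlier slots. Let $P_y$ be the law of $\tau$ given $X_p=y$, and let $P$ be the average of these $K$ laws. Averaging the DP inequality gives $P_y(E)\le e^{\varepsilon'}P(E)+\delta'$ for every event $E$. Bayes' rule gives $\nu_p(y)=K^{-1}\,dP_y/dP$. Hence $E_y=\{\nu_p(y)>2e^{\varepsilon'}/K\}$ satisfies
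$$P_y(E_y)\ge2e^{\varepsilon'}P(E_y)\ge2\big(P_y(E_y)-\delta'\big).$$
So each slot is bad with probability at most $2\delta'$.

Let $\theta\in[0,1]^{LK}$ be a fixed vector that sums to 1 in each slot, and put
$$S_\theta=\sum_{p\text{ not bad}}\theta_{p,X_p}.$$
Since $e^z\le1+2z$ on $[0,1]$, the contribution of slot $p$ has exponential moment at most $1+4e^{\varepsilon'}/K$, given $\tau$ and the earlier slots. Therefore
$$\ln\mathbb E[e^{S_\theta}\mid\tau]\le4e^{\varepsilon'}L/K.$$

We now use the Donsker–Varadhan inequality $\mathbb E_{Q'}f\le\mathrm{KL}(Q'\|Q)+\ln\mathbb E_Qe^f$. For each value of $(\tau,\lambda)$, take $Q'$ to be the law of $X$ given $(\tau,\lambda)$, take $Q$ to be its law given $\tau$, and take $f=S_\mu$. The divergence averages to $I(X;\lambda\mid\tau)\le s$. Thus $\mathbb ES_\mu\le s+4e^{\varepsilon'}L/K$.

Finally, $\mathbb E\|\mu\|^2=\mathbb E\langle\mu,X\rangle\le\mathbb ES_\mu+2\delta'L$. □

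**Lemma 3.4.** In the setting of Lemma 3.3, suppose that $K\ge32e^{\varepsilon'}$, $\delta'\le1/16$ and $s\le L/4$. Let $\omega$ be independent of $(X,\tau,\lambda)$, and let $Q=Q(\omega)\in\mathbb R^{LK}$ be bounded, with $\mathrm{Cov}(Q)\succeq\alpha I$ for some $\alpha>0$. Then, for all real functions $f$ and $f_0$,
$$\mathbb E\big(f(\tau,\lambda,\omega)-\langle Q,X\rangle-f_0(X)\big)^2\ge\alpha L/2.$$

*Proof.* Assume that the left side is finite. Fix $(X,\tau,\lambda)$, and project functions of $\omega$ orthogonally onto the span of the coordinates of $Q-\mathbb EQ$.

The projection of $f$ is $\langle\theta,Q-\mathbb EQ\rangle$ for some vector $\theta=\theta(\tau,\lambda)$. The projection of the error is then $\langle\theta-X,Q-\mathbb EQ\rangle$, whose second moment is at least $\alpha\|\theta-X\|^2$. The conditional mean minimizes squared error, so Lemma 3.3 gives
$$\mathbb E\|\theta-X\|^2\ge\mathbb E\|\mu-X\|^2=L-\mathbb E\|\mu\|^2\ge L/2.\qquad\square$$

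### 3.4 From Subgraph Counts to Bilinear Queries

Let $H$ be connected and not a star. Then $H$ has an edge $ab$ whose endpoints both have degree at least two. Fix such an edge. For $d\ge k$, put
$$t=\lfloor d/k\rfloor,\qquad B=\lfloor n/(kt)\rfloor,\qquad N=Bt.$$
Thus $t=\Theta(d)$ and $N=\Theta(n)$.

Call $X\in\{0,1\}^{N\times N}$ *admissible* if it is block diagonal with $t\times t$ blocks. If $ab$ is a bridge of $H$, we also call $X$ admissible whenever it has at most $t$ ones in every row and column.

**Lemma 3.5.** Suppose an $m$-message protocol estimates $C_H$ on $\mathcal G_{n,d}$ with MSE at most $\mathcal E$. Then every admissible $X$ has a randomized summary $(\tau,\lambda)$ with the following properties.

1. For admissible matrices that differ in at most four entries, the laws of $\tau$ are $(\varepsilon',\delta')$-close, where $\varepsilon'=O(1)$ and $\delta'=O(\delta)$.
2. For any random admissible $X$, we have $\mathsf H(\lambda\mid\tau)=O(mn\log n)$.
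3. From $(\tau,\lambda)$, vectors $u,v\in\{\pm1\}^N$ and fresh coins, one can compute an estimate of $u^\top Xv$. For every fixed $X,u,v$, its root mean squared error is at most $\eta=O(\sqrt{\mathcal E}/d^{k-2})$.

*Proof.* **The graphs.** Form $B$ blocks. Each block has $t$ nodes of *type* $w$ for every $w\in V(H)$, and all leftover nodes are isolated. Number the nodes of type $a$ by $[N]$, block by block, and do the same for type $b$.

For now let $u,v\in\{0,1\}^N$. Node $i$ of type $a$ is *active* if $u_i=1$, node $j$ of type $b$ is active if $v_j=1$, and nodes of other types are always active. For $F\subseteq E(H)$, define $G_F(X,u,v)$ as follows.

- If $ab\in F$, join node $i$ of type $a$ to node $j$ of type $b$ whenever $X_{ij}=1$, whether or not they are active.
- For every other edge $ww'\in F$, join each active node of type $w$ to each active node of type $w'$ in the same block.

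All degrees are at most $(k-1)t\le d$. We claim that
$$\sum_{F\subseteq E(H)}(-1)^{|E(H)\setminus F|}\,C_H\big(G_F(X,u,v)\big)=t^{k-2}\,u^\top Xv.\tag{1}$$

Each edge of $H$ gives one class of edges in $G_{E(H)}(X,u,v)$. By inclusion–exclusion, the left side of (1) counts the copies of $H$ that contain an edge of every class. Such a copy has exactly one edge of each class. It meets all $k$ types, so it also has exactly one node of each type.

The $ab$-edge of the copy is a pair $(i,j)$ with $X_{ij}=1$. Both ends must be active, because $a$ and $b$ have other neighbors in $H$. The other nodes in the component of $a$ in $H-ab$ must lie in the block of $i$, and those in the component of $b$ must lie in the block of $j$. If these components coincide, admissibility puts $i$ and $j$ in the same block. Each of the $k-2$ remaining types therefore has exactly $t$ choices, which proves (1).

**The summary.** Draw a single public string $\rho$. For each $F$, run the protocol on both $G_F(X,\mathbf 0,\mathbf 0)$ and $G_F(X,\mathbf 1,\mathbf 1)$, using $\rho$ and independent private coins. Let $\tau$ consist of these $O(1)$ transcripts. Let $\lambda$ identify the sender of every anonymous message in them.

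Admissibility is preserved by deleting ones. Two admissible matrices that differ in at most four entries are therefore joined by at most four admissible single-entry changes. Property 1 follows from Lemma 2.2, and property 2 follows from Lemma 3.2.

**The queries.** Given $F,u,v$, we assemble an execution on $G_F(X,u,v)$.

The adjacency list of node $i$ of type $a$ depends only on $F$, $X$ and $u_i$. We copy its messages from the first run for $F$ if $u_i=0$, and from the second run otherwise. We treat nodes of type $b$ in the same way, using $v$. No other node's list depends on $X$, so we generate all other messages afresh using $\rho$.

Given $\rho$, the nodes' outputs are independent and have the correct laws. The analyzer's estimate thus has MSE at most $\mathcal E$. By (1) and the triangle inequality, we obtain $u^\top Xv$ with root mean squared error at most $2^{|E(H)|}\sqrt{\mathcal E}/t^{k-2}$.

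Every sign vector is a difference of two binary vectors, so four such queries give property 3. □

## 4 Subgraph Counting

### 4.1 General Subgraph Counting

#### 4.1.1 Lower Bound

**Theorem 4.1.** Let $H$ be a connected $k$-node pattern that is not a star. There is a constant $c>0$ such that, for $k\le d\le n-1$ and $m\le cd/\log n$,
$$\mathrm{Err}_H(n,d,m)=\Omega(nd^{2k-3}).$$

*Proof.* Apply Lemma 3.5 to a protocol with MSE $\mathcal E$, and put $K=\lceil32e^{\varepsilon'}\rceil$. Group the $Nt$ block-diagonal positions into
$$L=\lfloor Nt/K\rfloor=\Theta(nd)$$
slots of size $K$. Place an $(L,K)$-secret $X$ in these slots, and set all other entries to zero.

Changing a slot changes two entries, so $\tau$ is $(\varepsilon',\delta')$-DP in the slots. For large $n$ we have $\delta'\le1/16$, and for small $c$ we have $\mathsf H(\lambda\mid\tau)\le L/4$.

Choose $u,v\in\{\pm1\}^N$ uniformly. The products $u_iv_j$ have identity covariance, so Lemma 3.4 gives $\eta^2\ge L/2$. Hence $\mathcal E=\Omega(d^{2k-4}\cdot nd)$. □

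#### 4.1.2 Mechanism

We now take $d=n-1$. By Lemma 2.4, the leading error of randomized response is $\sum_{i<j}\xi_{ij}\partial_{ij}P_H(x)$. To cancel it, we approximate $\partial_{ij}P_H(x)$ by a function that depends on $i$ only through a short public *signature*. It then suffices to learn column sums over the nodes that share a signature. One anonymous message can contribute to $\Theta(\log n)$ of these sums.

Let $\beta=\Theta(\log n)$ be the largest integer with $(2\cdot3^k)^\beta\le n^{1/4}$. Fix an integer $1\le r\le n^{1/3}$. The public randomness consists of $T=r\beta$ independent uniform maps $\pi:V(H)\to[n]$, which we call *probes*. They are divided into $r$ batches of size $\beta$.

**Algorithm 1: The Local Randomizer of Node $i$**

1. For each $j>i$, apply randomized response with budget $\varepsilon/3$ to $x_{ij}$, obtaining $\tilde x_{ij}$.
2. For each $j\ne i$, independently apply randomized response with budget $\varepsilon/6$ to $x_{ij}$, obtaining $z_{ij}$. Put $z_{ii}=0$. Send the results of steps 1 and 2 as the named message.
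3. For each batch, form the signature $(z_{i,\pi(w)})$, where $\pi$ ranges over the batch and $w$ over $V(H)$.
4. Cut $x_i$ into $\lceil n/\beta\rceil$ chunks of $\beta$ bits, padding with zeros. For each batch and chunk, add to $T_i$ the cell (batch, signature, chunk index, chunk contents).
5. Run the mechanism of Lemma 3.1 on $T_i$, with $\varepsilon_0=\varepsilon/3$ and $\Lambda=4r$.

Each $z_{ij}$ takes one of three values, so there are $M\le r\lceil n/\beta\rceil n^{1/4}$ cells.

For a probe $\pi$, the analyzer defines
$$\gamma_\pi(i,j)=\frac{n^{k-2}}{|\mathrm{Aut}(H)|}\sum_{(a,b)}\ \prod_{\substack{aw\in E(H)\\ w\ne b}}z_{i,\pi(w)}\prod_{\substack{bw\in E(H)\\ w\ne a}}z_{j,\pi(w)}\prod_{ww'\in E(H-a-b)}z_{\pi(w),\pi(w')}.$$
Here $(a,b)$ ranges over both orientations of every edge of $H$, and the last product uses a fixed orientation of each edge. The function $\gamma_\pi$ is symmetric, and $|\gamma_\pi|=O(n^{k-2})$. Let $\bar\gamma$ be its average over all probes, and let
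$$\Gamma=\sum_{i<j}\bar\gamma(i,j)\,x_{ij}.$$

The value $\gamma_\pi(i,j)$ depends on $i$ only through its signature $\sigma$ in the batch of $\pi$, so we may write it as $\gamma_\pi(\sigma,j)$. Give each cell the weight
$$\frac1{2T}\sum_\pi\sum_j\gamma_\pi(\sigma,j),$$
where $\sigma$ is the cell's signature, $\pi$ ranges over its batch, and $j\in[n]$ ranges over the ones in its chunk. The weighted sum of the true cell counts is exactly $\Gamma$. Let $\hat\Gamma$ be the weighted sum of the noisy counts. The analyzer outputs
$$\hat C_H=P_H(\tilde x)-\sum_{i<j}\bar\gamma(i,j)\,\tilde x_{ij}+\hat\Gamma.$$

#### 4.1.3 Analysis

**Theorem 4.2.** For every integer $1\le r\le n^{1/3}$, Algorithm 1 is $(\varepsilon,\delta)$-DP on all $n$-node graphs. Each node sends $O(rn/\log n)$ anonymous messages, and
$$\mathbb E\big(\hat C_H-C_H(G)\big)^2=O\!\left(\frac{n^{2k-2}}{r\log n}\right).$$

*Proof.* Steps 1 and 2 each cost $\varepsilon/3$. Given $z$, changing an edge changes one chunk at each endpoint. This replaces $2r$ cells, so $\Lambda=4r$ is valid. Privacy follows by adaptive composition.

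The number of anonymous messages per node is
$$r\lceil n/\beta\rceil+O(r^2n^{1/4}\log n)=O(rn/\log n).$$

By Lemma 2.4, the error is
$$\hat C_H-C_H(G)=\sum_{i<j}\xi_{ij}\big(\partial_{ij}P_H(x)-\bar\gamma(i,j)\big)+Z+(\hat\Gamma-\Gamma).\tag{2}$$

Fix $i\ne j$, and write $\Delta=\partial_{ij}P_H(x)$. Define $\gamma^\circ_\pi$ like $\gamma_\pi(i,j)$, with two changes. Use $x$ in place of $z$, and keep the term $(a,b)$ only if $i$, $j$ and the values $\pi(w)$ for $w\ne a,b$ are all distinct. Differentiating $P_H$ shows that $\mathbb E_\pi\gamma_\pi^\circ=\Delta$.

Take two independent probes $\pi,\pi'$. With probability $1-O(1/n)$, their $2k$ values and $i,j$ are all distinct. On this event, the two probes use disjoint entries of $z$, and no monomial repeats an entry. Hence
$$\mathbb E_z\big[(\gamma_\pi(i,j)-\Delta)(\gamma_{\pi'}(i,j)-\Delta)\big]=(\gamma^\circ_\pi-\Delta)(\gamma^\circ_{\pi'}-\Delta).$$
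The right side has mean zero over all $\pi,\pi'$, and both sides are always $O(n^{2k-4})$. Each cross term therefore has expectation $O(n^{2k-5})$. Since $T\le n$,
$$\mathbb E\big(\bar\gamma(i,j)-\Delta\big)^2=O\big(n^{2k-4}(1/T+1/n)\big)=O(n^{2k-4}/T).$$

The variables $\xi_{ij}$ are centered and independent of each other and of $\bar\gamma$. So the first term of (2) has second moment $O(n^{2k-2}/T)$. The second term has second moment $O(n^{2k-3})$, which is smaller.

For the third term, each cell has weight $O(\beta n^{k-2}/r)$ and noise variance $O(r^2)$. Its second moment is
$$O(M\beta^2n^{2k-4})=O(Tn^{2k-11/4}).$$
This is $O(n^{2k-2}/T)$, because $T^2=O(n^{2/3}\log^2n)=O(n^{3/4})$. Finally, $T=\Theta(r\log n)$. □

**Theorem 4.3 (The Message Threshold).** Let $H$ be a connected $k$-node pattern that is not a star. There are constants $0<c<C$ such that
$$\mathrm{Err}_H(n,n-1,m)=\begin{cases}\Theta(n^{2k-2})&\text{if }m\le cn/\log n,\\[4pt] O\!\left(\dfrac{n^{2k-1}}{m\log^2n}\right)&\text{if }Cn/\log n\le m\le n^{4/3}/\log n.\end{cases}$$
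In particular, the error is $O(n^{2k-2}/\log n)$ for every $m\ge Cn/\log n$.

*Proof.* The first case combines Theorem 4.1 with Lemma 2.4. The second is Theorem 4.2 with $r=\lfloor m\log n/(Cn)\rfloor$. □

### 4.2 3-hop Path Counting

#### 4.2.1 Lower Bound

For patterns with a suitable bridge, fewer messages force a larger error. Queries independent of the secret cannot show this, because $u^\top Xv$ is then typically only $O(\sqrt{nd})$. We instead correlate the query with the secret, one edge at a time.

**Theorem 4.4.** Let $H$ be a connected $k$-node pattern with a bridge whose endpoints both have degree at least two. This includes every tree that is not a star. There is a constant $c>0$ such that, for $4k\le d\le n-1$ and $m\le cd/\log n$,
$$\mathrm{Err}_H(n,d,m)=\Omega\!\left(\frac{n^2d^{2k-2}}{mn\log n+d^2}\right).$$

*Proof.* Apply Lemma 3.5 with $ab$ the bridge. It suffices to show that
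$$\eta^2=\Omega\!\left(\frac{n^2d^2}{mn\log n+d^2}\right).\tag{3}$$
This is immediate if $\eta>N/20$, so assume that $\eta\le N/20$.

**The secret.** Put
$$K_0=\lceil1024e^{\varepsilon'}\rceil,\qquad D=\lfloor\min\{t/4,N/K_0\}\rfloor=\Theta(d),\qquad K=\lfloor N/D\rfloor\ge K_0.$$
Divide the first $DK$ positions of every row into $D$ consecutive slots. Let $X$ be the resulting $(ND,K)$-secret.

Obtain $\bar X$ from $X$ by keeping only the first $t$ ones in each column. Then $\bar X$ is admissible, and changing one slot changes at most four entries of $\bar X$. The other rows put at most $N/K\le2D\le t/2$ ones in a given column in expectation. By Markov's inequality, the one in any given slot is kept with probability at least $1/2$.

Let $(\tau,\lambda)$ be the summary of $\bar X$. Let $\hat Y$ denote the resulting estimate of $Y=u^\top\bar Xv$.

**The hybrids.** Order the rows uniformly at random. In each row $i$, mark one of the $D$ ones of $X$ uniformly at random, and let $j(i)$ be its column.

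In experiment $r$, the vector $v$ is uniform. We set $u_i=v_{j(i)}$ for the first $r$ rows in the order. The other rows are *free*, and their signs $u_i$ are independent and uniform. Write $\mathbb E_r$ for expectation in this experiment. Given $X$, the query is independent of the summary, so $\mathbb E_r(\hat Y-Y)^2\le\eta^2$.

Only the marked entries of the first $r$ rows contribute to $\mathbb E_rY$. Thus $\mathbb E_0Y=0$ and $\mathbb E_rY\ge r/2$. For $h=\lfloor8\eta\rfloor+1\le N/2$, we get
$$\mathbb E_h\hat Y-\mathbb E_0\hat Y\ge h/2-2\eta\ge h/4.$$
Fix $r<h$ with $\mathbb E_{r+1}\hat Y-\mathbb E_r\hat Y\ge1/4$.

Let $i^*$ be row number $r+1$ in the order. Experiment $r+1$ has density $1+u_{i^*}v_{j(i^*)}$ with respect to experiment $r$. Therefore
$$\mathbb E_r[\hat Yu_{i^*}v_{j(i^*)}]\ge1/4.$$

From now on we work in experiment $r$. Let $J$ list the first $r$ rows and their marked columns. Let $X'$ and $\bar X'$ be the restrictions of $X$ and $\bar X$ to the slots of the free rows. There are $L=(N-r)D=\Theta(nd)$ such slots.

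Given $X,\tau,\lambda,J,u,v$ and $\hat Y$, the position $(i^*,j(i^*))$ is uniform among the $L$ ones of $X'$. Hence
$$\mathbb E\Big[\hat Y\sum_{i\text{ free}}\sum_jX_{ij}u_iv_j\Big]\ge L/4.\tag{4}$$

**The guess.** For each position $(i,j)$ in a slot of a free row, define
$$\theta_{ij}=\mathbb E[\hat Yu_iv_j\mid X,\tau,\lambda,J].$$
Given $J$, the law of $(u,v)$ does not depend on $X$, $\tau$ or $\lambda$. So $\theta$ is a function of $(\tau,\lambda,J)$ alone. By (4), $\mathbb E\langle\theta,X'\rangle\ge L/4$.

Given $(X,\tau,\lambda,J)$, the products $u_iv_j$ with $i$ free are orthonormal, and the coefficient of $Y$ on $u_iv_j$ is $\bar X_{ij}$. Bessel's inequality gives $\mathbb E\|\theta-\bar X'\|^2\le\eta^2$. It follows that $(\mathbb E\|\theta\|^2)^{1/2}\le\eta+\sqrt L$.

Let $\mu=\mathbb E[X'\mid\tau,\lambda,J]$ and $\Psi=\mathbb E\|\mu\|^2$. By Cauchy–Schwarz,
$$L/4\le\mathbb E\langle\theta,X'\rangle=\mathbb E\langle\theta,\mu\rangle\le(\eta+\sqrt L)\sqrt\Psi.\tag{5}$$

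Given $J$, the vector $X'$ is an $(L,K)$-secret that is independent of the other rows. So $\tau$ is still $(\varepsilon',\delta')$-DP in its slots. Applying Lemma 3.3 for each $J$ and averaging, we obtain
$$\Psi\le O(mn\log n)+4e^{\varepsilon'}L/K+2\delta'L.$$

For small $c$ and large $n$, each of the three terms is at most $L/256$. Then $\sqrt{L\Psi}\le L/8$, and (5) gives $\eta\ge L/(8\sqrt\Psi)$. Since $L/K=O(d^2)$ and $\delta'L=O(d)$, we also have $\Psi=O(mn\log n+d^2)$. This proves (3). □

When $H$ is the path with three edges, all the graphs in Lemma 3.5 are bipartite, so $C_\sqcup=2C_H$ on them. The lemma uses accuracy only on these graphs. Theorem 4.4 therefore holds for $\mathrm{Err}_\sqcup$ with $k=4$.

#### 4.2.2 Mechanism

As in [12], we estimate the sum of the neighbors' degrees at each node. Our nodes use degree estimates that they have already published, so one edge affects only a few cells.

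Fix a sampling probability $q\in[1/d,1]$. Let $R=d+\lceil C\log n\rceil$ and $\beta=\lceil\log_2(R+1)\rceil$.

**Algorithm 2: The Local Randomizer of Node $i$**

1. Draw $\zeta_i\sim\mathrm{DLap}(4/\varepsilon)$. Clip $d_i-1+\zeta_i$ to $[-R,R]$, and send the result $y_i$ as the named message.
2. Sample each $j\ne i$ independently with probability $q$. For each sampled neighbor $j$ and each binary position $p$ at which $|y_i|$ has a one, add the cell $(j,\mathrm{sign}(y_i),p)$ to $T_i$.
3. Run the mechanism of Lemma 3.1 with $M=2n\beta$, $\Lambda=2\beta$ and $\varepsilon_0=\varepsilon/2$.

The analyzer gives the cell $(j,\pm,p)$ the weight $\pm2^py_j/q$. It outputs the weighted sum of the noisy counts.

#### 4.2.3 Analysis

**Theorem 4.5.** For $q\in[1/d,1]$, Algorithm 2 is $(\varepsilon,\delta)$-DP. On $\mathcal G_{n,d}$, each node sends $O(qd\log n+\log^3n)$ anonymous messages in expectation, and the MSE for $C_\sqcup$ is
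$$\tilde O\!\left(\frac{1-q}q\,nd^5+\frac{nd^4}{q^2}\right).$$

*Proof.* An edge changes two degrees by one each, so step 1 costs $\varepsilon/2$. Given $y$ and the sampling coins, an edge adds or removes at most $2\beta$ cells. Lemmas 2.2 and 3.1 give the privacy guarantee and the message bound.

Given $y$, the estimate has mean $\Phi=\sum_{i,j}x_{ij}y_iy_j$. The sampling contributes variance at most $\frac{1-q}q\,ndR^4$. The histogram noise contributes $O(nR^4\beta^2/q^2)$.

If no value is clipped, then
$$\Phi-C_\sqcup=2\sum_i\zeta_i\sum_jx_{ij}(d_j-1)+\sum_{i,j}x_{ij}\zeta_i\zeta_j,$$
and the right side has second moment $O(nd^4)$. For large $C$, clipping occurs with probability at most $n^{-10}$. As $|\Phi-C_\sqcup|=O(n^4)$ always holds, clipping adds $O(1)$ to the MSE. □

**Theorem 4.6.** There are constants $c,C>0$ such that, for $16\le d\le n-1$,
$$\mathrm{Err}_\sqcup(n,d,m)=\begin{cases}\Theta(n^2d^4)&\text{if }m=0,\\ \tilde\Theta(\min\{n^2d^4,\ nd^6/m\})&\text{if }C\log^3n\le m\le cd/\log n,\\ \tilde O(nd^4)&\text{if }m\ge C(d\log n+\log^3n).\end{cases}$$

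*Proof.* The lower bounds follow from Theorem 4.4.

For $m=0$, publish the unclipped values $y_i=d_i-1+\zeta_i$ and run randomized response with budget $\varepsilon/2$. Output $\sum_{i\ne j}\tilde x_{ij}y_iy_j$. This differs from $\Phi$ by $2\sum_{i<j}\xi_{ij}y_iy_j$, which has second moment $O(n^2d^4)$. As above, $\mathbb E(\Phi-C_\sqcup)^2=O(nd^4)$.

For the second case, use the better of this local protocol and Algorithm 2 with $q=\Theta(m/(d\log n))$. Since $q\ge1/d$, the latter has MSE $\tilde O(nd^5/q)=\tilde O(nd^6/m)$.

For the third case, take $q=1$. □

### 4.3 Even Cycle Counting

So far the hint has identified the messages of every node. For longer patterns, a small set of nodes can query many edges by changing only the edges among themselves. The hint then needs to cover only that set.

**Theorem 4.7.** Let $H$ be the cycle of length $2\ell$, where $\ell\ge2$. There is a constant $c>0$ such that, for $4\le d\le n^{1/(2\ell-1)}$ and $m\le cd^\ell/\log d$,
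$$\mathrm{Err}_H(n,d,m)=\Omega(n/d^{\ell-2}).$$

*Proof.* Put $t=\lfloor d/2\rfloor$ and $g=t^\ell$. A *gadget* consists of $g$ left trees and $g$ right trees, each a complete $t$-ary tree of depth $\ell-1$. It has at most $4t^{2\ell-1}$ nodes. Take $B=\lfloor n/(4t^{2\ell-1})\rfloor\ge1$ disjoint gadgets, and leave the other nodes isolated.

Consider each pair $e$ formed by a left tree and a right tree of the same gadget. Assign to $e$ one leaf of each of the two trees, in such a way that every leaf is assigned to exactly $t$ pairs. Join these two leaves if $X_e=1$, and join the two roots if $Q_e=1$. If $Q$ gives each root at most $t$ new edges, the resulting graph $G(X,Q)$ lies in $\mathcal G_{n,d}$.

A cycle that contains both an $X$-edge and a $Q$-edge travels from depth $0$ to depth $\ell-1$ and back. It therefore uses at least $2\ell-2$ tree edges. If its length is $2\ell$, it consists of the $X$-edge and the $Q$-edge of a single pair, together with the two root-to-leaf paths. Thus
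$$C_H(G(X,Q))=\langle Q,X\rangle+f_0(X)+f_1(Q)$$
for some functions $f_0$ and $f_1$.

Let $K=\lceil32e^{2\varepsilon}\rceil$. Place an $(L,K)$-secret $X$ on the pairs, with $L=\lfloor Bg^2/K\rfloor$ and with leftover entries zero. Run the protocol once on $G(X,0)$. Its transcript $\tau$ is $(2\varepsilon,O(\delta))$-DP in the slots.

Let $\lambda$ record which anonymous messages came from roots. There are $2gB$ roots, and $n/(2gB)=O(d^{\ell-1})$. For small $c$, Lemma 3.2 gives
$$\mathsf H(\lambda\mid\tau)=O(mgB\log d)\le L/4.$$

The lists of the roots depend only on $Q$, and all other lists depend only on $X$. Replacing the roots' messages by fresh ones thus produces an execution on $G(X,Q)$. After subtracting $f_1(Q)$, we have an estimate of $\langle Q,X\rangle+f_0(X)$ whose MSE is at most that of the protocol.

It remains to choose $Q$. Partition the $g^2$ pairs of a gadget into $g/t$ classes, each forming a $t$-regular bipartite graph. Pick one class uniformly at random. In every gadget, include each pair of that class independently with probability $1/2$. By the law of total covariance, $\mathrm{Cov}(Q)\succeq\frac t{4g}I$.

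Lemma 3.4 now bounds the MSE from below by
$$\frac{tL}{8g}=\Omega(Bgt)=\Omega(n/d^{\ell-2}).\qquad\square$$

**Corollary 4.8.** If $d\ge4$ and $d^{5\ell-6}=o(n)$, then counting $2\ell$-cycles with MSE within a constant factor of the central optimum requires $m=\Omega(d^\ell/\log d)$.

*Proof.* An edge lies in at most $d^{2\ell-2}$ such cycles. The central Laplace mechanism therefore has MSE $O(d^{4\ell-4})=o(n/d^{\ell-2})$. Theorem 4.7 applies because $5\ell-6\ge2\ell-1$. □

### 4.4 Summary

For triangles and 4-cycles, Theorem 4.1 gives MSE $\Omega(nd^3)$ and $\Omega(nd^5)$ when $m\le cd/\log n$. Local randomized response attains $O(n^3+nd^3)$ and $O(n^4+nd^5)$, respectively [11, 12]. With this many messages, it is therefore optimal up to a constant for triangles when $d\ge n^{2/3}$, and for 4-cycles when $d\ge n^{3/5}$.

The bounds also compare anonymity with interaction. On general graphs, a second local round reduces the MSE by a factor of $n$ for every connected non-star pattern [7]. In one round, any unbounded gain requires $\Omega(n/\log n)$ anonymous messages per node.

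## 5 Future Work

The main remaining question is the optimal error above the threshold, even for triangles in dense graphs. Our attack stops there because the hint becomes long enough to describe the whole graph. It would also be useful to determine the trade-off for triangles in sparse graphs, where Theorem 4.4 does not apply because a triangle has no bridge. Finally, we do not know whether the exponent $\ell$ in Corollary 4.8 is optimal.

## References

[1] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou. 2024. Private Vector Mean Estimation in the Shuffle Model: Optimal Rates Require Many Messages. arXiv:2404.10201.

[2] V. Balcer, A. Cheu, M. Joseph, and J. Mao. 2021. Connecting Robust Shuffle Privacy and Pan-Privacy. In *SODA*.

[3] M. Ball, J. Holmgren, Y. Ishai, T. Liu, and T. Malkin. 2020. On the Complexity of Decomposable Randomized Encodings, Or: How Friendly Can a Garbling-Friendly PRF Be? In *ITCS*.

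[4] A. Beimel, I. Haitner, K. Nissim, and U. Stemmer. 2020. On the Round Complexity of the Shuffle Model. In *TCC*.

[5] N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai. 2025. Shuffling is Universal: Statistical Additive Randomized Encodings for All Functions. Cryptology ePrint Archive, Paper 2025/1442.

[6] L. Chen, B. Ghazi, R. Kumar, and P. Manurangsi. 2020. On Distributed Differential Privacy and Counting Distinct Elements. arXiv:2009.09604.

[7] X. Chen and P. Peng. 2026. The Power of Interaction in Locally Edge-Private Subgraph Counting. arXiv:2611.05038.

[8] A. Cheu and J. Ullman. 2021. The Limits of Pan Privacy and Shuffle Privacy for Learning and Estimation. In *STOC*.

[9] I. Dinur and K. Nissim. 2003. Revealing Information While Preserving Privacy. In *PODS*.

[10] C. Dwork and A. Roth. 2014. The Algorithmic Foundations of Differential Privacy. *Foundations and Trends in Theoretical Computer Science* 9.

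[11] T. Eden, Q. C. Liu, S. Raskhodnikova, and A. Smith. 2023. Triangle Counting with Local Edge Differential Privacy. arXiv:2305.02263.

[12] J. Fang and K. Yi. 2025. Counting Subgraphs under Shuffle Differential Privacy. In *CCS*.

[13] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh, and A. Sinha. 2021. Differentially Private Aggregation in the Shuffle Model: Almost Central Accuracy in Almost a Single Message. arXiv:2109.13158.

[14] O. Goldreich, S. Goldwasser, and D. Ron. 1998. Property Testing and Its Connection to Learning and Approximation. *J. ACM* 45, 4.

[15] J. Imola, T. Murakami, and K. Chaudhuri. 2022. Differentially Private Triangle and 4-Cycle Counting in the Shuffle Model. arXiv:2205.01429.

[16] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. 2006. Cryptography from Anonymity. In *FOCS*.

[17] E. I. Nechiporuk. 1966. A Boolean Function. *Soviet Mathematics Doklady* 7.

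[18] T. Steinke, M. Nasr, and M. Jagielski. 2023. Privacy Auditing with One (1) Training Run. In *NeurIPS*.

[19] V. Suppakitpaisarn, D. Ponnoprat, N. Hirankarn, and Q. Hillebrand. 2025. Counting Graphlets of Size k under Local Differential Privacy. In *AISTATS*.

[20] S. L. Warner. 1965. Randomized Response: A Survey Technique for Eliminating Evasive Answer Bias. *J. Amer. Statist. Assoc.* 60.
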